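\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rest}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{The Exact Convergence Threshold of\\ Inertial Best-Response Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

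\begin{abstract}
Inertial best-response dynamics are known to reach a pure Nash equilibrium in generic weakly acyclic games if players learn any repeated action profile within a fixed number $T$ of rounds. This note determines exactly how slow the learning may be. A finite procedure assigns to each game an exponent $\kappa\ge0$ and a number $d\in\{0,1\}$. When $\kappa>0$, a growing learning time $T(t)+O(1)$ guarantees convergence if and only if $\sum_t T(t)^{-d}e^{-\kappa T(t)}=\infty$, and for constant $T$ the worst-case expected absorption time is of exact order $T^de^{\kappa T}$. A necessary and sufficient condition is also given for distributed fictitious play with time-varying step size and inertia to converge in all generic weakly acyclic games. The exponent is computed for a target assignment problem.
\end{abstract}

\section{Introduction}\label{sec_intro}
This note asks how much delay a network of agents can tolerate while searching for a pure-strategy Nash equilibrium (NE) of a finite game.

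Think of UAVs that must divide a set of targets among themselves \cite{AMS}. Whenever one of them changes its tentative choice, the others act for a while on outdated estimates. During that time they may abandon an assignment that was perfectly acceptable.

Swenson, Eksin, Kar and Ribeiro \cite{SEKR} showed that inertia overcomes this difficulty. Let each of $n$ players repeat her action with probability $\rho$ and otherwise best respond to her estimates. Suppose the estimates give the correct best responses once a profile has been repeated for $T$ rounds. Their main theorem \cite[Thm.~7]{SEKR} states that, in a weakly acyclic game whose pure NE are strict, play is absorbed at a pure NE in finite expected time. The proof bounds this time by roughly $\rho^{-n|\A|T}$, where $\A$ is the set of action profiles. The theorem does not apply if $T$ grows over time, as it does in fictitious play (FP) with decreasing step sizes. A footnote in \cite[Sec.~IV-A]{SEKR} raises the possibility that convergence survives for such step sizes.

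We make three contributions. (1) We replace the bounded learning time by a series criterion that is necessary and sufficient in each individual game. In particular, a learning time $c\log t+O(1)$ guarantees convergence exactly when $c\kappa\le1$, for an exponent $\kappa$ that we show how to compute. (2) For constant $T$, we find the worst-case expected absorption time up to a factor independent of $T$. Both results cover every game in which the dynamics converge with exact information, and the upper bound extends to random networks. (3) We settle the question about step sizes. With constant inertia and nonincreasing steps $\alpha_t$, distributed FP converges in all generic weakly acyclic games if and only if $\limsup\alpha_t\log t=\infty$. The classical step $1/(t+1)$ therefore fails, and we determine how much extra inertia repairs it.

The closest earlier work is as follows. The argument of \cite{SEKR}, which forces play along one best-response path, comes from \cite{Young,MAS}. The work \cite{AE} extends it to random networks in which a repeated action is learned within a fixed time with positive probability, \cite{AY} uses a best reply process with inertia that does not need strict equilibria, and \cite{YHAPY} enlarges the class of games by letting unsatisfied players experiment. That FP without inertia can fail in coordination games is shown in \cite{FY}. The form of our criterion is modeled on Hajek's theorem for simulated annealing \cite{Hajek}. Exponential time scales and weighted counts of visits are standard for Markov chains with rare transitions \cite{FW,CK}, and the step size $1/\log t$ is a familiar boundary in stochastic approximation \cite{Benaim}. In the annealing results the chain is given, whereas here we must find the worst of all history-dependent estimates. We know of no earlier exact criterion or matching time bounds for this problem.

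Section \ref{sec_prelims} fixes notation. Section \ref{sec_BR} defines the exponent and proves the main theorem. Section \ref{sec_FP} treats distributed FP, Section \ref{sec_UAV} works out the target assignment example, and Section \ref{sec_conclusion} concludes. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec_prelims}
A game has players $i=1,\dots,n$, finite action sets $\A_i$, and utilities $u_i:\A\to\mathbb{R}$, where $\A=\prod_i\A_i$. For $x\in\A$ let
\[
B_i^*(x):=\arg\max_{b\in\A_i}u_i(b,x_{-i}),
\]
and let $B^*(x):=(B_i^*(x))_i$. The profile $x$ is a \emph{pure NE} if $x_i\in B_i^*(x)$ for all $i$, and a \emph{strict NE} if $B_i^*(x)=\{x_i\}$ for all $i$. The game is \emph{weakly acyclic} if a pure NE can be reached from every profile by steps in which one player switches to a best response.

The game is played in rounds $t=1,2,\dots$, and $a_t$ is the profile played in round $t$. It is adapted to a filtration $(\F_t)$. A \emph{run} at $x$ is a maximal interval of rounds in which $a_t=x$. The \emph{absorption time} $\tau$ is the first round from which play is constant and equal to a pure NE, with $\tau=\infty$ if there is none. Play \emph{converges} if $\tau<\infty$.

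\section{Best-Response Dynamics}\label{sec_BR}
A player's estimates matter only through the set of actions that they make look optimal. We call this set her \emph{recommendation}. For each $i$, fix a family $\B_i$ of nonempty subsets of $\A_i$ that contains every $B_i^*(x)$, and let $\B=\prod_i\B_i$. If estimates are mixed strategies, as in \cite[Sec.~III]{SEKR}, then $\B_i$ consists of the sets of pure best responses to mixed strategies. If they are arbitrary payoff estimates, then $\B_i$ consists of all nonempty subsets.

Fix also a \emph{revision rule}, that is, distributions $\pi_i(\cdot\,|\,x_i,B_i)$ on $\A_i$ such that $\pi_i(x_i\,|\,x_i,B_i)<1$ whenever $x_i\notin B_i$.

\begin{algorithm}\label{alg_BR}
Fix $\rho\in(0,1)$ and $a_1\in\A$. In round $t$ the players hold $\F_t$-measurable recommendations $B_t\in\B$. Given $\F_t$, they act independently. With probability $\rho$, player $i$ sets $a_{i,t+1}=a_{i,t}$. Otherwise she draws $a_{i,t+1}$ from $\pi_i(\cdot\,|\,a_{i,t},B_{i,t})$.
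\end{algorithm}

The \emph{uniform} rule draws uniformly from $B_i$. This is the process of \cite{SEKR} with ties broken at random. The \emph{lazy} rule keeps $x_i$ if $x_i\in B_i$ and otherwise draws uniformly from $B_i$ \cite{AY}. The \emph{satisficing} rule keeps $x_i$ if $x_i\in B_i$ and otherwise draws uniformly from $\A_i$ \cite{YHAPY}.

\subsection{General Assumptions}
Let $P_B(x,y)$ be the probability of moving from $x$ to $y$ in one round under $B\in\B$. Define the \emph{successors} and the \emph{cost} of $B$ at $x$ by
\begin{align*}
N(x,B)&:=\{y\ne x:P_B(x,y)>0\},\\
c(x,B)&:=-\log P_B(x,x)\le n\log(1/\rho).
\end{align*}
We call $B$ \emph{idle} at $x$ if $N(x,B)=\emptyset$, or equivalently $c(x,B)=0$. Let $\Rest$ be the set of profiles $x$ at which $B^*(x)$ is idle. Every element of $\Rest$ is a pure NE.

\begin{assumption}\label{a_reach}
From every $x^0\in\A$ there is a path $x^0,\dots,x^m$ with $x^m\in\Rest$ and $x^{k+1}\in N(x^k,B^*(x^k))$ for $k<m$.
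\end{assumption}

Without this assumption, play fails to converge from some initial profile even when $B_t=B^*(a_t)$ for all $t$. Under the uniform rule it follows from the hypotheses of \cite{SEKR}. Under the lazy rule it holds in every weakly acyclic game. Under the satisficing rule it defines the generalized weakly acyclic games of \cite{YHAPY}. We impose it for the rest of this section.

Fix $p\in(0,1/2]$ that bounds all positive $P_B(x,y)$ from below, and put $\bar c=\log(1/p)$. All nonzero costs lie in $[p,\bar c]$. The letter $C$ denotes positive constants that depend only on the game, $\rho$, $\B$ and the revision rule. Its value may change from line to line.

\subsection{The Critical Exponent}
Let $x\in S\subseteq\A$. We call $B$ \emph{safe} at $x$ if $N(x,B)\subseteq S$, and we put
\[
r(x,S):=\max\{c(x,B):B\text{ is safe at }x\},
\]
with $\max\emptyset=0$. A \emph{safe path} is one whose steps $x\to y$ have $y\in N(x,B)$ for some $B$ that is safe at $x$. We call $x$ \emph{exposed} if $x\in\Rest$ or $B^*(x)$ is not safe at $x$. Note that $r(x,S)=0$ implies that $x$ is exposed.

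\begin{algorithm}\label{alg_fuse}
Fix a \emph{root} $z\in\A$. Start with $S=\A$ and \emph{level} $\lambda=0$, and give each profile a \emph{fuse} of length $1$. Until $z$ has been deleted from $S$, carry out the first of these steps that applies.
\begin{enumerate}
\item[(a)] If some $x\in S$ has fuse $0$ or $r(x,S)=0$, delete one such $x$.
\item[(b)] If some profiles in $S$ have no safe path to $z$, delete all of them.
\item[(c)] Raise $\lambda$ continuously until some fuse reaches $0$. Meanwhile the fuse of each exposed $x\in S$ shortens at rate $1/r(x,S)$.
\end{enumerate}
Let $\kappa_z$ be the final level and $\beta_z$ the final length of the fuse of $z$. Let $h(x)$ be the level at which $x$ was deleted, with $h(x)=\kappa_z$ if it was not.
\end{algorithm}

By Assumption \ref{a_reach}, every nonempty $S$ contains an exposed profile. Hence step (c) ends, and it is followed by a deletion. The procedure takes at most $2|\A|$ steps, and its number of arithmetic operations is polynomial in $|\A|$ and $|\B|$. The root is always deleted by step (a). Define
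\[
\kappa:=\max_{z\in\A}\kappa_z .
\]
Let $d:=1$ if some $z$ has $\kappa_z=\kappa$, $\beta_z>0$, and an idle recommendation. Otherwise let $d:=0$.

Informally, a fuse stands for the $T$ rounds of a run in which estimates may be wrong. Starting from $x$, wrong estimates can make the probability of never returning to $z$ as small as $e^{-h(x)T}$, but not smaller. If part of the fuse of $z$ is left over, they can also waste a fraction of $T$ rounds on every visit to $z$.

Once a profile is exposed, the level rises by at most $n\log(1/\rho)$ before it is deleted. So if $m$ steps always suffice in Assumption \ref{a_reach}, then
\begin{equation}\label{eq_path}
\kappa\le(m+1)\,n\log(1/\rho).
\end{equation}
The right side is the exponent given by forcing play along a shortest path. Section \ref{sec_UAV} shows that the inequality can be strict.

\subsection{Inertial Best-Response Dynamics: The Exact Threshold}

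\begin{condition}[learning time $T(\cdot)$]\label{cond_T}
The function $T:\mathbb{N}_+\to\mathbb{N}_+$ is nondecreasing. Whenever $a_s=\dots=a_t$ and $t\ge s+T(s)-1$, we have $B_t=B^*(a_t)$.
\end{condition}

For constant $T$ this is \cite[Condition 6]{SEKR}. Put
\[
\varphi(t):=T(t)^{-d}e^{-\kappa T(t)},\qquad \Phi(t):=\sum_{s=1}^t\varphi(s).
\]

\begin{theorem}\label{thm_main}
Let Assumption \ref{a_reach} hold. There is a constant $C$ such that the following hold for every nondecreasing $T(\cdot)$.

(i) Every process generated by Algorithm \ref{alg_BR} with learning time $T(\cdot)$ satisfies
\[
\Prob(\tau>t)\le2e^{-\Phi(t)/C}\quad\text{for all }t.
\]

(ii) If $\kappa>0$, then some such process, whose recommendations are functions of the history of play, satisfies
\[
\Prob(\tau\le t)\le C\big(e^{-\kappa T(1)}+\Phi(t)\big)\quad\text{for all }t.
\]
\end{theorem}

\begin{corollary}\label{cor_main}
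Let Assumption \ref{a_reach} hold and let $\kappa>0$.

(i) All processes with learning time $T(\cdot)+T_0$, for all integers $T_0\ge0$, converge almost surely if and only if
\begin{equation}\label{eq_series}
\sum_{t\ge1}T(t)^{-d}e^{-\kappa T(t)}=\infty .
\end{equation}
If \eqref{eq_series} fails, the probability of convergence can be arbitrarily small. For $T(t)=1+\lceil c\log t\rceil$, \eqref{eq_series} holds if and only if $c\kappa\le1$.

(ii) For constant $T$, the supremum of $\E\tau$ over all processes with learning time $T$ lies between $T^de^{\kappa T}/C$ and $C\,T^de^{\kappa T}$.
\end{corollary}
\begin{proof}
Adding $T_0$ to $T(\cdot)$ does not affect \eqref{eq_series}, and it multiplies the bound in Theorem \ref{thm_main}(ii) by at most $e^{-\kappa T_0}$. This gives (i). For the upper bound in (ii), sum Theorem \ref{thm_main}(i) over $t$. For the lower bound, Theorem \ref{thm_main}(ii) gives $\Prob(\tau\le T^de^{\kappa T}/(4C))\le1/2$ for large $T$, and $\tau\ge1$ covers the remaining $T$.
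\end{proof}

Theorem \ref{thm_main}(i) with constant $T$ contains \cite[Thm.~7]{SEKR}. In the degenerate case $\kappa=0$, Lemma \ref{lem_count} below shows that there are almost surely finitely many runs. Play then converges for every $T(\cdot)$, since runs outside $\Rest$ are almost surely finite.

The proof uses three lemmas. Lemma \ref{lem_leave} shows that each visit to a profile carries a definite risk of absorption or of a move to a profile deleted earlier. Lemma \ref{lem_count} turns this into a bound on the number of runs. Lemma \ref{lem_return} constructs estimates that attain the bound. Condition \ref{cond_T} is assumed in the first two. Lemmas \ref{lem_leave} and \ref{lem_return} are proved in the appendix.

\begin{lemma}[leaving a profile]\label{lem_leave}
Fix a root. Let $x$ be deleted by step (a), and let $\D$ be the set of profiles deleted before $x$. Let $\theta$ be a stopping time, and work on the event $\{\theta<\infty,\ a_\theta=x\}$. Write $T=T(\theta)$, and let $L\in[1,\infty]$ be the number of consecutive rounds, starting with $\theta$, in which $x$ is played. Put
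\[
Z:=\begin{cases}1&\text{if }L=\infty,\\ e^{-h(y)T}&\text{if }L<\infty\text{ and }a_{\theta+L}=y\in\D,\\0&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{eq_leave}
e^{-h(x)T}\le C\,\E[Z\,|\,\F_\theta].
\end{equation}
If $x$ has fuse $0$ when it is deleted, the left side may be multiplied by $\E[\min(L,T)\,|\,\F_\theta]$.
\end{lemma}

\begin{lemma}[counting runs]\label{lem_count}
Let $s_1<s_2<\cdots$ be the first rounds of the runs at $z$, of which there may be finitely many. Let $L_1,L_2,\dots$ be their lengths. Then
\[
\E\sum_k e^{-\kappa_zT(s_k)}\le C.
\]
If $\beta_z=0$, the $k$-th term may be multiplied by $\min(L_k,T(s_k))$.
\end{lemma}
\begin{proof}
Use the root $z$. Call $[s_k,s_{k+1})$ the $k$-th \emph{excursion}. If there is a last excursion, it extends to infinity. For a deleted profile $x$, let $I_x$ be the set of excursions that visit $x$, and put
\[
V(x):=\E\sum_{k\in I_x}e^{-h(x)T(s_k)}.
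\]
We show that $V(x)\le C$ by induction on the order of deletion.

Let $\theta_k$ be the first visit to $x$ in excursion $k$, with $\theta_k=\infty$ for $k\notin I_x$. This is a stopping time. If $k<k'$ are consecutive elements of $I_x$, then $T(s_{k'})\ge T(\theta_k)$. Shifting the sum by one term therefore gives
\begin{equation}\label{eq_shift}
V(x)\le1+\E\sum_{k\in I_x}e^{-h(x)T(\theta_k)}.
\end{equation}
Let $\D$ be the set of profiles deleted in steps before the one that deletes $x$. Then $z\notin\D$. Put
\[
W_k:=\mathbf 1\{k\text{ is the last excursion}\}+\sum_{y\in\D:\,k\in I_y}e^{-h(y)T(s_k)}.
\]
We claim that on $\{\theta_k<\infty\}$,
\begin{equation}\label{eq_local}
e^{-h(x)T(\theta_k)}\le C\,\E[W_k\,|\,\F_{\theta_k}].
\end{equation}
If $x$ is deleted by step (a), this follows from Lemma \ref{lem_leave}, because $Z\le W_k$.

Suppose instead that $x$ belongs to a set $X$ deleted by step (b) from $S=\A\setminus\D$. Then $z\notin X$, and safe recommendations at points of $X$ have all their successors in $X$. If all recommendations from round $\theta_k$ on are safe, play stays in $X$ and excursion $k$ is the last. Otherwise, play is still in $X$ at the first unsafe recommendation. With conditional probability at least $p$ it then moves to some $y\in\D$, and $h(y)\le h(x)$. So \eqref{eq_local} holds with $C=1/p$.

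Summing \eqref{eq_local} over $k$ and using \eqref{eq_shift}, we get
\[
V(x)\le1+C\Big(1+\sum_{y\in\D}V(y)\Big).
\]
This completes the induction, and the case $x=z$ is the first assertion. For $x=z$ we have $\theta_k=s_k$. If $\beta_z=0$, summing the stronger form of \eqref{eq_leave} in the same way gives the second assertion.
\end{proof}

\begin{lemma}[returning to the root]\label{lem_return}
Let $\kappa_z=\kappa>0$. If $d=1$, let $z$ be as in the definition of $d$. For each integer $T\ge1$ there are an integer $\ell(T)\ge T^d/C$ and a rule for choosing recommendations, applied from the start of a run at $z$, with the following properties.

(i) From the $T$-th round of each run on, $B_t=B^*(a_t)$.

(ii) The next run at $z$, if any, starts at least $\ell(T)$ rounds later.

(iii) The probability that there is no further run at $z$ is at most $Ce^{-\kappa T}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_main}]
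(i) Let $\bar\tau$ be the first round of the form $s+T(s)-1$ with $a_s=\dots=a_{s+T(s)-1}\in\Rest$. It is a stopping time. By Condition \ref{cond_T}, play never changes after it, so $\tau\le\bar\tau$. We first show that
\begin{equation}\label{eq_energy}
\E\sum_{t\le\bar\tau}\varphi(t)\le C_0
\end{equation}
for a constant $C_0$ that does not depend on the process or on $T(\cdot)$.

Consider a run at $z$ with first round $s$ and length $L$. Let $L'$ count its rounds $t\le\bar\tau$. As $\varphi$ is nonincreasing, the run contributes at most $L'\varphi(s)$ to the sum. If $z\in\Rest$, then $L'\le\min(L,T(s))$. If $z\notin\Rest$, each round from $s+T(s)-1$ on ends the run with probability at least $p$. In both cases
\begin{equation}\label{eq_length}
\E[L'\,|\,\F_s]\le C\,\E[\min(L,T(s))\,|\,\F_s]\le C\,T(s).
\end{equation}
By the definition of $d$, each $z$ falls under one of three cases.
\begin{itemize}
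\item $d=1$ or $\kappa_z<\kappa$. Then $T(s)\varphi(s)\le Ce^{-\kappa_zT(s)}$.
\item No recommendation is idle at $z$. Then $\E[L\,|\,\F_s]\le1/p$.
\item $\beta_z=0$. Then the second part of Lemma \ref{lem_count} applies.
\end{itemize}
Also $\varphi(s)\le e^{-\kappa_zT(s)}$. In each case, \eqref{eq_length} and Lemma \ref{lem_count} bound the expected contribution of all runs at $z$ by $C$. Summing over $z$ proves \eqref{eq_energy}.

Given $\F_s$, the process from round $s$ on satisfies Condition \ref{cond_T} with the shifted learning time. Its own version of $\bar\tau$ is no earlier than $\bar\tau$. Hence $\E[\sum_{s\le t\le\bar\tau}\varphi(t)\,|\,\F_s]\le C_0$ for all $s$. Since $\varphi\le1$, we can cut from $[1,t]$ at least $\lfloor\Phi(t)/(2C_0+1)\rfloor$ consecutive intervals, on each of which $\varphi$ sums to at least $2C_0$. By Markov's inequality, $\bar\tau$ outlasts each interval with conditional probability at most $1/2$. This proves (i).

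(ii) Take $z$ as in Lemma \ref{lem_return}. Define deterministic sequences by $s_1=1$, $T_k=T(s_k)$ and $s_{k+1}=s_k+\ell(T_k)$. Let $a_1=z$. From the start of the $k$-th run at $z$ to the start of the next, use the rule of Lemma \ref{lem_return} with parameter $T_k$. By induction, the $k$-th run at $z$ starts no earlier than $s_k$. So Condition \ref{cond_T} holds.

If $\tau\le t$, the last run at $z$ has an index $k$ with $s_k\le t$. Therefore
\[
\Prob(\tau\le t)\le C\sum_{k:\,s_k\le t}e^{-\kappa T_k}.
\]
For each value taken by $T_k$ in this sum, set aside the last term with that value. These terms total at most $\sum_{j\ge T(1)}e^{-\kappa j}\le Ce^{-\kappa T(1)}$. For every other $k$ we have $s_{k+1}\le t$, and $T(\cdot)=T_k$ on $[s_k,s_{k+1})$. Since $\ell(T_k)\ge T_k^d/C$, it follows that $e^{-\kappa T_k}\le C\sum_{s_k\le s<s_{k+1}}\varphi(s)$. These terms total at most $C\Phi(t)$.
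\end{proof}

The same exponent governs networks in which learning succeeds only with positive probability, a setting introduced for constant $T$ in \cite{AE}. Let $\xi_1,\xi_2,\dots$ be network states, independent of the players' randomization. Let $\F_t$ be generated by $(a_s,\xi_s)_{s\le t}$.

\begin{theorem}\label{thm_random}
Let Assumption \ref{a_reach} hold. For each $s$, suppose the implication in Condition \ref{cond_T} is required only on an event $H_s$ determined by $\xi_1,\dots,\xi_{s+T(s)-1}$, where $\Prob(H_s\,|\,\xi_1,\dots,\xi_s)\ge\delta>0$. Then Theorem \ref{thm_main}(i) holds with $d$ replaced by $1$ and with $C$ depending also on $\delta$.
\end{theorem}
\begin{proof}
Conditioning on the whole sequence $\xi$ leaves the transition laws $P_B$ unchanged, and on $H_\theta$ the proof of \eqref{eq_leave} applies under this conditioning. Since $\Prob(H_\theta\,|\,\F_\theta)\ge\delta$, inequality \eqref{eq_leave} holds with $C/\delta$. The first assertion of Lemma \ref{lem_count} uses Condition \ref{cond_T} only through \eqref{eq_leave}, so it also holds.

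In the definition of $\bar\tau$, require in addition that $H_s$ occur. Cover a run at $z$ that starts in round $s$ by windows $[s^j,s^{j+1})$, where $s^0=s$ and $s^{j+1}=s^j+T(s^j)$. With $d=1$, the sum of $\varphi$ over a window is at most $e^{-\kappa_zT(s)}$. Given that the run reaches a window, with conditional probability at least $\delta p$ either the run ends in it or $\bar\tau$ has occurred by its end. So the run contributes at most $e^{-\kappa_zT(s)}/(\delta p)$ to the sum in \eqref{eq_energy}, in conditional expectation. Lemma \ref{lem_count} gives \eqref{eq_energy}, and the tail bound follows as before.
\end{proof}

\section{Distributed Fictitious Play with Inertia}\label{sec_FP}
The estimates in Theorem \ref{thm_main}(ii) are designed to be bad. We now show that a logarithmic barrier also exists for the distributed FP algorithm of \cite{SEKR}, in which we let both the step size and the inertia vary.

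\subsection{Distributed FP Algorithm}
For each $j$, let $W_j=(w^i_{j,k})_{i,k}$ be a row stochastic matrix conforming to the communication graph. Let $P_j$ be $W_j$ without its $j$-th row and column. We assume that $P_j^k\to0$ as $k\to\infty$, which holds under the hypotheses of \cite[Thm.~11]{SEKR}. Fix deterministic step sizes $\alpha_t\in(0,\bar\alpha]$ and revision probabilities $\varepsilon_t\in(0,\bar\varepsilon]$, where $\bar\alpha,\bar\varepsilon<1$. Utilities are extended multilinearly, and $\Psi(b)$ is the unit mass at $b$.

\begin{algorithm}\label{alg_FP}
Choose $a_1$. Set $f_{j,1}=\Psi(a_{j,1})$ and $\hat f^i_{j,0}=0$. For $t\ge1$, do the following.

(i) Player $i$ updates her estimate for each $j\ne i$ by
\[
\hat f^i_{j,t}=w^i_{j,j}f_{j,t}+\sum_{k\ne j}w^i_{j,k}\hat f^k_{j,t-1}.
\]

(ii) Independently with probability $\varepsilon_t$, player $i$ \emph{revises}: she takes for $a_{i,t+1}$ a maximizer of $u_i(\cdot,\hat f^i_{-i,t})$. Otherwise $a_{i,t+1}=a_{i,t}$.

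(iii) She sets $f_{i,t+1}=(1-\alpha_t)f_{i,t}+\alpha_t\Psi(a_{i,t+1})$.
\end{algorithm}

For constant $\alpha_t$ and $\varepsilon_t$ this is \cite[Algorithm 10]{SEKR}. Unrolling step (i) gives
\begin{equation}\label{eq_unroll}
\hat f^i_{j,t}=\sum_{k=0}^{t-1}\omega^i_{j,k}f_{j,t-k},\qquad \omega^i_{j,k}:=\big(P_j^k(I-P_j)\mathbf 1\big)_i .
\end{equation}
The weights $\omega^i_{j,k}$ are nonnegative, and their sum over all $k\ge0$ is $1$.

\subsection{Distributed FP with Inertia: Convergence Analysis}
Call the algorithm \emph{universally convergent} if it converges almost surely, from every $a_1$, in every $n$-player weakly acyclic game in which all the sets $B_i^*(x)$ are singletons. This last requirement is generic, and Remark \ref{rem_ties} shows why it is made. Put
\[
\Lambda(t):=\sum_{s<t}\alpha_s,\qquad t_k:=\min\{t:\Lambda(t)\ge k\},
\]
and $R_{k,m}:=\sum_{t_k\le t<t_{k+m}}\varepsilon_t$. Note that $k\le\Lambda(t_k)<k+\bar\alpha$.

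\begin{theorem}\label{thm_FP}
Fix $n\ge2$ and the matrices $W_j$. Suppose $\gamma:=\inf_t\varepsilon_t/\alpha_t>0$. Algorithm \ref{alg_FP} is universally convergent if and only if
\begin{equation}\label{eq_FP}
\sum_t\alpha_t=\infty\ \text{ and }\ \sum_ke^{-R_{k,m}}=\infty\ \text{ for all }m\ge1.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix the game. Since best responses are unique, there is $\eta>0$ such that the recommendations equal $B^*(x)$ whenever $\hat f^i_{j,t}(x_j)\ge1-2\eta$ for all $i\ne j$. Choose $\ell$ with $\sum_{k\le\ell}\omega^i_{j,k}\ge1-\eta$ for all $i\neq j$, and an integer $L>\ell$ with $e^{\ell-L}\le\eta$. Suppose $a_s=\dots=a_t=x$ and $\Lambda(t)-\Lambda(s)\ge L$. Then $f_{j,t-k}(x_j)\ge1-\eta$ for $k\le\ell$, so by \eqref{eq_unroll} the recommendations in round $t$ are correct.

Call $[t_k,t_{k+1})$ a \emph{block}. As in \cite{Young,MAS,SEKR}, we force play along a shortest best-response path from $a_{t_k}$ to a pure NE. For each step of the path, require $L+1$ blocks without revisions, and then one block whose only revision is by the player who is to move. Finish with $L+1$ blocks without revisions. This takes at most $M:=|\A|(L+2)$ blocks, and it leaves play at the NE forever.

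In a given block, the probability that a specified player revises once and nobody else revises is
\[
\prod_t(1-\varepsilon_t)^n\sum_t\frac{\varepsilon_t}{1-\varepsilon_t}\ge\gamma(1-\bar\alpha)\prod_t(1-\varepsilon_t)^n .
\]
Let $J\ge n/(1-\bar\varepsilon)$ be an integer. Given the past at $t_k$, the whole pattern has probability at least $\gamma'e^{-JR_{k,M}}$, where $\gamma'>0$ does not depend on $k$. By the inequality of arithmetic and geometric means,
\[
e^{-R_{k,JM}}\le\frac1J\sum_{j=0}^{J-1}e^{-JR_{k+jM,M}}.
\]
So \eqref{eq_FP} implies that $\sum_ke^{-JR_{k,M}}$ diverges, and it does so along some residue class modulo $M$. The patterns in one class occupy disjoint blocks. Hence one of them occurs almost surely.

\emph{Necessity.} Give players $3,\dots,n$ one action each. Let players 1 and 2 start at $(\sU,\sR)$ in the game
\begin{equation}\label{eq_game}
\begin{array}{c|cc}
 &\sL&\sR\\\hline
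\sU&1,\ 0&0,\ 1\\
\sM&0,\ 1&1,\ 0\\
\sD&1+\eta,\ 1&-1,\ 0
\end{array}
\end{equation}
For $\eta>0$ best responses are unique, and the only pure NE is $(\sD,\sL)$. It is one step from $(\sU,\sL)$, $(\sM,\sL)$ and $(\sD,\sR)$, and $(\sU,\sR)\to(\sM,\sR)\to(\sM,\sL)$ is a best-response path. So the game is weakly acyclic. We choose $\eta$ so that, with positive probability, $\sD$ is never played.

Choose $\ell$ with $\sum_{k\le\ell}\omega^i_{j,k}\ge7/8$ for all $i\ne j$. For $t>\ell$ and any action $b$, \eqref{eq_unroll} gives
\begin{equation}\label{eq_lower}
\hat f^i_{j,t}(b)\ge\tfrac78\min_{t-\ell\le s\le t}f_{j,s}(b).
\end{equation}
In particular, the estimates for players $3,\dots,n$ then only multiply payoffs by a positive factor. Let $q_t=f_{2,t}(\sR)$. For $s\le t$,
\begin{equation}\label{eq_decay}
q_t\ge q_s\,e^{-(\Lambda(t)-\Lambda(s))/(1-\bar\alpha)}.
\end{equation}
For a constant $K>0$ chosen below, put $q_*=\frac14e^{-K/(1-\bar\alpha)}$ and $\eta=q_*/2$. If $t>\ell$ and $q_s\ge q_*$ for all $s\le t$, then $\hat f^1_{2,t}(\sR)>\eta$, so player 1 strictly prefers $\sU$ to $\sD$. It therefore suffices to find an event of positive probability on which nobody revises in the first $\ell$ rounds and $q_t\ge q_*$ for all $t$.

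If $\sum_t\alpha_t<\infty$, take $K=\sum_t\alpha_t$ and use \eqref{eq_decay} with $q_1=1$.

Otherwise $\sum_ke^{-R_{k,m}}<\infty$ for some $m$. Take $K=2\ell+2m+8$. Choose $k_0$ with $t_{k_0}>\ell$ and $\sum_{k\ge k_0}e^{-R_{k,m}}<1/2$. Consider the event that nobody revises before $t_{k_0}$, and that players 1 and 2 both revise in every interval $[t_k,t_{k+m})$ with $k\ge k_0$. It has positive probability, by independence and a union bound. On this event, from any round $s\ge t_{k_0}$, each of the two players completes a revision before $\Lambda$ has increased by $m+2$.

Suppose that on this event there is a first round $t$ with $q_t<q_*$. Let $s_0$ be the last earlier round with $q_{s_0}\ge1/4$. Then $s_0\ge t_{k_0}$, and $\Lambda(t)-\Lambda(s_0)>K$ by \eqref{eq_decay}. Also $f_{2,s}(\sL)>3/4$ for $s_0<s\le t$. By \eqref{eq_lower}, an action whose frequency has exceeded $3/4$ for $\ell+1$ rounds has estimated frequency above $1/2$. Starting from $s_0$, the following therefore happen in turn, and each persists until round $t$.
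\begin{enumerate}
\item After $\ell+1$ rounds, $\sU$ is player 1's only best response.
\item Before $\Lambda$ gains a further $m+2$, player 1 plays $\sU$.
\item Before it gains a further $3$, $f_{1,s}(\sU)\ge1-e^{-2}>3/4$.
\item After $\ell$ more rounds, $\sR$ is player 2's only best response.
\item Before $\Lambda$ gains a further $m+2$, player 2 plays $\sR$.
\end{enumerate}
The total gain in $\Lambda$ is less than $K$, so the last stage is reached in a round $s<t$. Then $q$ is nondecreasing on $[s,t]$, and $q_t\ge q_s\ge q_*$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor_FP}
Let $n\ge2$.

(i) If $\varepsilon_t$ is constant and $\alpha_t$ is nonincreasing, then Algorithm \ref{alg_FP} is universally convergent if and only if $\limsup_t\alpha_t\log t=\infty$.

(ii) If $\alpha_t=1/(t+1)$ and $(t+1)\varepsilon_t$ is nondecreasing, then it is universally convergent if and only if $\liminf_t t\varepsilon_t/\log\log t=0$.
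\end{corollary}
\begin{proof}
In both cases $g_t:=\varepsilon_t/\alpha_t$ is nondecreasing. We claim that \eqref{eq_FP} holds if and only if $\Lambda(t)\to\infty$ and $\liminf g_t/\log\Lambda(t)=0$. Indeed, if $\Lambda(t)\to\infty$, then
\[
(m-1)g_{t_k}\le R_{k,m}\le(m+1)g_{t_{k+m}}.
\]
If eventually $g_t\ge c\log\Lambda(t)$ for some $c>0$, then eventually $e^{-R_{k,m}}\le k^{-c(m-1)}$, which is summable for large $m$. If not, then for each $m$ there are arbitrarily large $t$ with $(m+1)g_t\le\frac12\log\Lambda(t)$. For such $t$, every term with $k\le\Lambda(t)-m$ is at least $\Lambda(t)^{-1/2}$, so the series diverges. This proves the claim.

Part (ii) follows from $\Lambda(t)\sim\log t$. For (i), use $\Lambda(t)\le t$, and note that $\Lambda(t)\ge(t-1)\alpha_t\ge\sqrt t$ whenever $t$ is large and $\alpha_t\log t\ge1$.
\end{proof}

\begin{remark}\label{rem_ties}
For FP, strictness of the equilibria cannot replace uniqueness of best responses, even with a constant step size. Set $\eta=0$ in \eqref{eq_game} and add a column $\mathsf C$ with entries $(0,-1)$, $(0,-1)$, $(1,2)$. The game is weakly acyclic, and its only pure NE $(\sD,\mathsf C)$ is strict. Two players who start at $(\sU,\sR)$ always have $\hat f^1_{2,t}(\sR)>0$. Hence neither $\sD$ nor $\mathsf C$ is a best response until the other has been played, and so neither is ever played.
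\end{remark}

\section{Distributed UAV Target Assignment}\label{sec_UAV}
In the example of \cite[Sec.~VI]{SEKR}, each of $n\ge2$ UAVs selects one of $n$ targets. It earns the reciprocal of its distance to the target if it is alone there, and zero otherwise. Suppose all UAVs rank the targets in the same strict order, as when they leave from a common base. We use the lazy rule. Each target is the unique best response to some profile, so $\B_i$ contains all singletons. We show that
\begin{equation}\label{eq_UAV}
\kappa=n(n-1)\log(1/\rho),\qquad d=1.
\end{equation}

Let $X_j$ be the set of profiles with exactly $j$ uncovered targets, so that $\Rest=X_0$. Let $S_j=X_j\cup\dots\cup X_{n-1}$ and $c_0=n\log(1/\rho)$. Take a root $z\in X_{n-1}$, and suppose $S=S_j$ with $j\le n-2$.

Every $x\in S$ has $r(x,S)=c_0$. Indeed, if $x$ covers at least two targets, it is safe to direct every UAV to another covered target. If $x$ covers one target, it is safe to direct all UAVs to one other target. There is also a safe path to $z$: gather all UAVs at a covered target, and then move them together.

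Under $B^*(x)$, every UAV that moves goes to the best uncovered target, so at most one new target is covered. A UAV that shares its target can make this move alone. Hence the exposed profiles are exactly those of $X_j$. The level rises by $c_0$, and $S$ becomes $S_{j+1}$.

At level $(n-1)c_0$ only $X_{n-1}$ remains, and there only idle recommendations are safe. So $\kappa_z=(n-1)c_0$ and $\beta_z=1$. For any other root, induction shows that no profile of $X_j$ survives beyond level $(j+1)c_0$ for $j\le n-2$. The final level is thus again at most $(n-1)c_0$. This proves \eqref{eq_UAV}.

The worst-case expected absorption time is therefore of order $T\rho^{-n(n-1)T}$. For five UAVs the coefficient of $T$ in the exponent is $20$, while the proof in \cite{SEKR} gives about $5^6=15625$.

Table \ref{tab} also lists the game \eqref{eq_game}, with the lazy rule and all recommendations allowed. In units of $\log(1/\rho)$, Algorithm \ref{alg_fuse} deletes $(\sD,\sL)$ at level $2$, then $(\sD,\sR)$ at level $3$, then $(\sU,\sL)$ and $(\sM,\sL)$ at level $4$, and the last two profiles at level $5$.

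\begin{table}[t]
\centering
\caption{Exponent of the absorption time, in units of $\log(1/\rho)$}\label{tab}
\begin{tabular}{@{}lccc@{}}\toprule
 & $n|\A|$, as in \cite{SEKR} & Bound \eqref{eq_path} & Exact\\\midrule
Target assignment & $n^{n+1}$ & $n^2$ & $n(n-1)$\\
Game \eqref{eq_game} & $12$ & $8$ & $5$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec_conclusion}
Two computable numbers, $\kappa$ and $d$, determine both the learning times that inertial best-response dynamics can tolerate and their worst-case absorption time. For distributed FP we characterized the schedules that work in all generic weakly acyclic games, among those with $\inf_t\varepsilon_t/\alpha_t>0$. Since $\kappa$ describes the worst admissible estimates, FP may tolerate longer memory in a particular game. Its exact threshold in a given game remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_leave}]
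For $B\in\B$ and $\mu\ge0$ put
\begin{align*}
m(B)&:=\min\{h(y):y\in N(x,B)\cap\D\},\\
r(\mu)&:=\max\{c(x,B):m(B)>\mu\},
\end{align*}
with $\min\emptyset=\infty$ and $\max\emptyset=0$. The function $r$ is a right-continuous step function with fewer than $|\A|$ jumps. For $\mu<h(x)$ it equals $r(x,S)$ for the set $S$ in force as the level rises from $\mu$, so $r(\mu)\ge p$. For $\mu\ge h(x)$ it equals $r(x,\A\setminus\D)$.

The profile $x$ is exposed when it is deleted. It became exposed at level $\lambda_x=0$ if $x\in\Rest$, and at level $\lambda_x=m(B^*(x))$ otherwise. Define
\[
\mu_0=\lambda_x,\qquad \mu_{k+1}=\mu_k+r(\mu_k)/T.
\]
We claim that for $0\le k\le T-1$, on the event $\{L>T-1-k\}$,
\begin{equation}\label{eq_back}
\E[Z\,|\,\F_{\theta+T-1-k}]\ge p\,e^{-T\mu_k}.
\end{equation}
For $k=0$, Condition \ref{cond_T} forces $B^*(x)$ for the rest of the run. If $x\in\Rest$, then $Z=1$. Otherwise, with probability at least $p$, play moves at once to a $y\in\D$ with $h(y)=\lambda_x$.

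Assume \eqref{eq_back} for $k$, and let $B$ be the recommendation one round earlier. If $m(B)\le\mu_k$, an immediate move contributes at least $pe^{-T\mu_k}\ge pe^{-T\mu_{k+1}}$ to the expectation. If $m(B)>\mu_k$, play stays at $x$ with probability at least $e^{-r(\mu_k)}$. This contributes at least $e^{-r(\mu_k)}pe^{-T\mu_k}=pe^{-T\mu_{k+1}}$. So \eqref{eq_back} holds for all $k\le T-1$.

Suppose first that the fuse of $x$ is positive at deletion. Then $r=0$ on $[h(x),\infty)$, so $\mu_k\le h(x)+\bar c/T$ for all $k$. Now \eqref{eq_back} with $k=T-1$ gives \eqref{eq_leave}.

Suppose next that the fuse is $0$. Put
\[
G(\mu):=\int_{\lambda_x}^{\mu}\frac{du}{\max(r(u),p)}.
\]
Then $G(h(x))=1$, and $G^{-1}$ has slopes in $[p,\bar c]$. The increment $G(\mu_{k+1})-G(\mu_k)$ is at most $1/T$ unless $r$ jumps in $(\mu_k,\mu_{k+1})$. It is always at most $\bar c/(pT)$. Hence $G(\mu_k)\le(k+C)/T$. For $k\le T$ it follows that
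\[
T\mu_k\le TG^{-1}(k/T)+C\le Th(x)-p(T-k)+C.
\]
Applying \eqref{eq_back} with $k=T-1-j$, we obtain
\[
\Prob(L>j\,|\,\F_\theta)\,e^{-h(x)T}\le Ce^{-pj}\,\E[Z\,|\,\F_\theta]
\]
for $0\le j<T$. Summing over $j$ gives the stronger assertion of the lemma. It implies \eqref{eq_leave}, since $\min(L,T)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_return}]
Use the root $z$. Let $b_z=\beta_z$ if $d=1$ and $b_z=0$ otherwise. Let $b_x=0$ for $x\ne z$. Put $\ell(T)=1+\lfloor b_z(T-1)\rfloor$, which is at least $T^d/C$. For $T=1$, always recommend $B^*(a_t)$; then (iii) is trivial with $C\ge e^\kappa$. Now let $T\ge2$.

\emph{The rule.} For $0<\mu\le\kappa$, let $S^\mu=\{y:h(y)\ge\mu\}$. This is the set in force during the step (c) in which the level reaches $\mu$, so steps (a) and (b) do not apply to it. Hence each $x\in S^\mu$ has a safe path to $z$ in $S^\mu$, and $r_x(\mu):=r(x,S^\mu)>0$. Let $B_x(\mu)$ be a safe recommendation that attains $r_x(\mu)$.

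Let $h(x)>0$. Let $\lambda_x$ be the level at which $x$ became exposed, or $h(x)$ if it never did. The part of its fuse that has burned is
\begin{equation}\label{eq_budget}
\int_{\lambda_x}^{h(x)}\frac{du}{r_x(u)}\le1-b_x .
\end{equation}
If $x\ne z$, let $\nu(x)$ be the next profile on a shortest safe path from $x$ to $z$ in $S^{h(x)}$. Along $x,\nu(x),\nu^2(x),\dots$ the function $h$ does not decrease. While $h$ stays constant, the distance to $z$ decreases. So this sequence reaches $z$ in fewer than $|\A|$ steps.

In a run at $x$ with $h(x)=0$, recommend $B^*(x)$ throughout. In a run at $x$ with $h(x)>0$, proceed as follows for as long as the run lasts.
\begin{enumerate}
\item If $x=z$, use an idle recommendation for $\ell(T)-1$ rounds. If $x\ne z$, use for one round a recommendation that is safe in $S^{h(x)}$ and has $\nu(x)$ as a successor.
\item Set a counter to $\mu=h(x)$. While $\mu>\lambda_x$ and the $T$-th round of the run has not been reached, recommend $B_x(\mu)$ for one round and then lower $\mu$ by $r_x(\mu)/T$.
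\item Recommend $B^*(x)$ from then on.
\end{enumerate}
Properties (i) and (ii) hold by construction.

\emph{One run.} The profiles of successive runs form a Markov chain, with kernel $Q$ say. We regard an infinite run as a move to an extra state $\partial$ with $h(\partial)=0$. Phase 1 gives $Q(x,\nu(x))\ge p$. We claim that
\begin{equation}\label{eq_Q}
Q(x,y)\le Ce^{-T(h(x)-h(y))}\quad\text{if }h(y)<h(x).
\end{equation}
No such move occurs in phase 1. A round of phase 2 is survived with probability $e^{-r_x(\mu)}$. So for any $u$, the probability that the run lasts until the counter is at most $u$ is at most $e^{-T(h(x)-u)}$. A move to $y$ in phase 2 requires $\mu\le h(y)$, and therefore obeys the bound \eqref{eq_Q}.

Now let $\mu$ be the counter at the start of phase 3. If $\mu>\lambda_x$, the counter has been lowered at least $(1-b_x)T-2$ times. With at most $|\A|$ exceptions, each decrement crosses an interval on which $r_x$ is constant and $1/r_x$ has integral $1/T$. By \eqref{eq_budget},
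\[
\int_{\lambda_x}^{\mu}\frac{du}{r_x(u)}\le\frac{|\A|+2}{T}.
\]
In all cases, then, $\mu\le\lambda_x+C/T$. So phase 3 is reached with probability at most $Ce^{-T(h(x)-\lambda_x)}$. If $x\in\Rest$, phase 3 leads to $\partial$, and $\lambda_x=0$. Otherwise it leads almost surely to some $y\in N(x,B^*(x))$, and $h(y)\ge\lambda_x$. This proves \eqref{eq_Q}.

\emph{One excursion.} Stop the chain when it moves to $z$ or reaches $\{h=0\}$. By the property of $\nu$, the expected number of steps from any starting state is at most $1+|\A|p^{-|\A|}$. Let $F(x)$ be the probability, starting from $x$, of stopping in $\{h=0\}$. Thus $F=1$ on that set.

Start the chain at $x$ with $h(x)>0$. Until it first drops below $h(x)$, it steps only from states $x'$ with $h(x')\ge h(x)$. By \eqref{eq_Q} and the bound on the expected number of steps, the first drop is to $y$ with probability at most $Ce^{-T(h(x)-h(y))}$. Hence
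\[
F(x)\le C\sum_{y:\,h(y)<h(x)}e^{-T(h(x)-h(y))}F(y).
\]
Induction over the finitely many values of $h$ gives $F(x)\le Ce^{-Th(x)}$. The chain stops almost surely, so the case $x=z$ proves (iii).
\end{proof}

\end{document}
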